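# EXACT ALMOST SURE RATES FOR KERNEL DRIFT ESTIMATION IN ERGODIC DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a positive recurrent scalar diffusion with Lipschitz coefficients and bounded positive volatility. We find the exact almost sure size of the stochastic error of the kernel drift estimate, at a point and on a compact interval, without assuming any mixing rate. The kernel is Lipschitz with compact support, the bandwidth $h_n$ decreases regularly at polynomial speed, and the sampling step $\Delta_n$ is fixed, a negative power of $n$, or such a power frozen on dyadic blocks. For $\Delta_n=n^{-\tau}$ there is a phase transition near $h_n=\sqrt{\Delta_n}$, below which the law of the iterated logarithm gives way to a single logarithm.

**Keywords:** drift, kernel estimate, law of the iterated logarithm, law of the logarithm, sampling grid.

## 1. Introduction

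Let $(X_t)$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0,$$
where $W$ is a Brownian motion independent of $X_0$, and $b,\sigma$ are unknown. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, and the step $\Delta=\Delta_n$ may depend on $n$.

Pham [16] estimated $b$ by kernel regression on the increments. Arfi and Lecoutre [2] proved that this estimate is strongly consistent under a quantitative strong mixing condition. For fixed $\Delta$ they also gave an almost sure uniform rate for the discretized drift, which is always slower than $n^{-1/3}$.

The order $h_n^2+(\ln n/nh_n)^{1/2}$ is now known for stationary sequences with a fast enough polynomial mixing rate; see Hansen [9]. Wang and Chan [19] obtained uniform rates by martingale methods. For a vanishing step, Bandi and Phillips [3] proved pointwise limit theorems when $h_n$ is large compared with $\sqrt{\Delta_n}$, and Kanaya [12] gave uniform rates. Aeckerle-Willems and Strauch [1] treat the sup-norm risk for continuous records, and Liu and Wu [14] give the limit distribution of the maximal deviation for stationary time series. Exact almost sure constants are classical for independent data: see Hall [8], Stute [18], and Einmahl and Mason [5]. To our knowledge they have not been found for the drift estimate, and we show that they are not always the classical ones.

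Write
$$b_\Delta(x)=E(X_\Delta-X_0\mid X_0=x),\qquad \sigma_\Delta^2(x)=V(X_\Delta\mid X_0=x),$$
and put $\bar b_\Delta=b_\Delta/\Delta$, $\bar\sigma_\Delta=\sigma_\Delta/\sqrt\Delta$, $T_n=n\Delta_n$. We often drop the index $n$ from $\Delta_n,h_n,T_n$. With $K_x(y)=K((y-x)/h)$, the estimates of [2] are
$$b_{\Delta,n}(x)=\frac{\sum_{i<n}K_x(X_{i\Delta})(X_{i\Delta+\Delta}-X_{i\Delta})}{\sum_{i<n}K_x(X_{i\Delta})},\qquad \hat b_n=\frac{b_{\Delta,n}}{\Delta},$$
where $0/0=0$. At a fixed step, $\hat b_n$ estimates $\bar b_\Delta$ rather than $b$; see Gobet, Hoffmann and Reiß [7] for the estimation of $b$ in that case.

Let $f$ be the invariant density and $\|K\|$ the $L^2$ norm of $K$. The standardized stochastic error is
$$Z_n(x)=\frac{\sqrt{Thf(x)}}{\|K\|\,\bar\sigma_\Delta(x)}\big(\hat b_n(x)-\tilde b_n(x)\big),\qquad \tilde b_n(x)=\frac{\sum_{i<n}K_x(X_{i\Delta})\bar b_\Delta(X_{i\Delta})}{\sum_{i<n}K_x(X_{i\Delta})}.$$

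When $\Delta_n=n^{-\tau}$, the observation times slide along the path as $n$ grows. Then $Z_n$ splits into a part shared by neighbouring sample sizes and a part that is renewed when the grid moves. Our main result, Theorem 2, gives the resulting exact law. We also obtain an exact form of the rate theorem of [2], and necessary and sufficient bandwidth conditions for strong consistency.

Related effects are known elsewhere. A single logarithm governs arrays with independent rows (Hu and Weber [10]), and non-nested partitions affect the almost sure convergence of Brownian quadratic variation (Fernandez de la Vega [6]). The constant in Theorem 2 has the form of the ground state of Derrida's two-level random energy model [4], and our lower bound uses the second moment method familiar from that model.

## 2. Main results

We use the following assumptions, in which $a>0$ is arbitrarily small and $n$ is large.

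**H1.** The functions $b$ and $\sigma$ are Lipschitz on $\mathbb R$, $\sigma$ is positive and bounded, and $X$ is positive recurrent, with invariant law $\mu(dx)=f(x)dx$.

**H2.** $K$ is an even Lipschitz probability density vanishing outside $[-1,1]$.

**H3.** $(\Delta_n)$ is bounded, $T_n\ge n^a$, $h_n\to0$ and $nh_n/\ln n\to\infty$.

**H4.** $(h_n)$ is nonincreasing, $(nh_n)$ is nondecreasing, $n^{a-1}\le h_n\le n^{-a}$, and the step is of one of two types:

- **(F)** *frozen:* $\Delta_n=\Delta_12^{-\tau k}$ for $2^k\le n<2^{k+1}$, with $0\le\tau<1$;
- **(S)** *sliding:* $\Delta_n=\Delta_1n^{-\tau}$, with $0<\tau<1$.

**Remarks**

A) The law of $X_0$ is arbitrary, and no mixing rate or moment of $\mu$ is required. The density $f$ is proportional to $\sigma^{-2}\exp\int 2b/\sigma^2$, so it is positive and locally Lipschitz.

B) A fixed step is case (F) with $\tau=0$. In H4 we take $a<1-\tau$, so that H4 implies H3.

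Throughout, "interval" means a compact interval of positive length.

**Theorem 1.** *Under H1 to H3, for every interval $C$,*
$$\sup_C|Z_n|=O(\sqrt{\ln n})\quad a.s.,\qquad \frac{\sup_C|Z_n|}{\sqrt{2\ln(1/h_n)}}\to1\quad\text{in probability.}$$

For the exact law, define
$$r(\lambda)=\|K\|^{-2}\int K(y)\,EK(y+W_\lambda)\,dy,\qquad \lambda_n(x)=\frac{\sigma^2(x)\Delta_n}{h_n^2},$$
$$\rho_n(x)=\int_0^1\!\!\int_0^1r\big(\lambda_n(x)|u-v|\big)\,du\,dv\quad\text{in case (S)},\qquad \rho_n(x)=1\quad\text{in case (F)}.$$
Let $A_n=\ln(1/h_n)$ if $C$ is an interval, and $A_n=\ln\ln n$ if $C$ is a point. With $\rho=\rho_n(x)$, put
$$\Gamma_n(x)=\begin{cases}\sqrt{2(A_n+\ln n)}&\text{if }\rho\le A_n/(A_n+\ln n),\\[1mm] \sqrt{2\rho A_n}+\sqrt{2(1-\rho)\ln n}&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Under H1, H2 and H4, if $C$ is an interval or a point, then*
$$\limsup_{n\to\infty}\ \sup_{x\in C}\frac{|Z_n(x)|}{\Gamma_n(x)}=1\quad a.s.$$
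*If $C$ is an interval, then also*
$$\liminf_{n\to\infty}\frac{\sup_C|Z_n|}{\sqrt{2\ln(1/h_n)}}=1\quad a.s.$$

**Theorem 3.** *Under H1 to H3 with $\Delta$ fixed, $b_\Delta$ is of class $C^2$ and, for every interval $C$,*
$$\sup_C|b_{\Delta,n}-b_\Delta|=O\Big(h_n^2+\sqrt{\frac{\ln n}{nh_n}}\Big)\quad a.s.$$
*If moreover $f$ is of class $C^1$ and $h_n=h_*(\ln n/n)^{1/5}$ with $h_*>0$, then almost surely*
$$\Big(\frac n{\ln n}\Big)^{2/5}\sup_C|b_{\Delta,n}-b_\Delta|\ \longrightarrow\ \max_C\Big\{h_*^2|\beta|+\|K\|\,\sigma_\Delta\sqrt{\frac2{5h_*f}}\Big\},$$
*where $\beta=(b_\Delta''/2+b_\Delta'f'/f)\int u^2K(u)\,du$.*

**Corollary 1.** *Assume H1, H2 and $h_n=h_1n^{-\nu}$ with $0<\nu<1$. Let $x\in\mathbb R$, let $C$ be an interval, and put $S_n=\sup_C|Z_n|/\sqrt{2\ln n}$. The following hold almost surely.*

*(i) In case (F), and in case (S) with $\nu<\tau/2$,*
$$\limsup\frac{|Z_n(x)|}{\sqrt{2\ln\ln n}}=1,\qquad S_n\to\sqrt\nu .$$

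*(ii) In case (S) with $\nu>\tau/2$,*
$$\limsup\frac{|Z_n(x)|}{\sqrt{2\ln n}}=1,\qquad \liminf S_n=\sqrt\nu,\qquad \limsup S_n=\sqrt{1+\nu}.$$

*(iii) In case (S) with $\nu=\tau/2$, $\rho_n(x)=\rho(x)\in(0,1)$ does not depend on $n$, and $\limsup|Z_n(x)|/\sqrt{2\ln n}=\sqrt{1-\rho(x)}$.*

**Corollary 2.** *Assume H1, H2 and $\Delta_n\to0$.*

*(i) Under H3, for an interval $C$, $\sup_C|\hat b_n-b|\to0$ almost surely if and only if $n\Delta_nh_n/\ln n\to\infty$. This condition is necessary even for convergence in probability.*

*(ii) Under H4, let $L_n=\ln\ln n$ in case (F), and in case (S) let*
$$L_n=\ln n\ \text{ if }\tau<\tfrac23,\qquad L_n=(\ln n)^{1/3}\ \text{ if }\tau=\tfrac23,\qquad L_n=\ln\ln n\ \text{ if }\tau>\tfrac23.$$
*Suppose that $n\Delta_nh_n/L_n$ has a limit in $[0,\infty]$. Then, for each $x$, $\hat b_n(x)\to b(x)$ almost surely if and only if this limit is infinite.*

**Remark**

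Theorem 3 of [2] gives the rate $\Theta_n=m_n\ln n/(n^{1-\xi}h_n)$, where $m_n$ is a block length, $\xi>0$, $\Theta_nm_n\to\infty$ and $h_n^2=O(\Theta_n)$. These conditions imply $\sqrt{\ln n/nh_n}=o(n^{-\xi/2}\Theta_n)$. The mixing condition of [2] forces $m_n$ to be at least of order $\sqrt n$, whence $n^{1/3}\Theta_n\to\infty$. The hypotheses of that theorem imply H1 and H3, so our Theorem 3 contains it for kernels satisfying H2. Compact support of $K$ is a restriction that [2] does not make.

## 3. Preliminary results

Fix an interval $J$ containing $C$ in its interior, and let $\Delta_*=\sup_n\Delta_n$. Put
$$g=\frac{1_J}{\mu(J)},\qquad \Lambda_t=\int_0^tg(X_s)\,ds .$$
Then $\Lambda_t\le t/\mu(J)$, and $\Lambda_t/t\to1$ a.s. by the ergodic theorem. We compare additive functionals with $\Lambda_t$ rather than with $t$. This is why no mixing rate is needed.

Let $\epsilon<\min(a,1)/4$ be the reciprocal of an integer. The letter $c$ denotes positive constants independent of $n$, $x$ and $\epsilon$. The letter $\kappa$ denotes positive exponents that may depend on $\epsilon$. Both may change from line to line.

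An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-p})$ for every $p$, uniformly in the other parameters, $\epsilon$ being fixed. By the Borel–Cantelli lemma, polynomially many such events hold simultaneously for all large $n$, almost surely.

We write $(P_t)$ for the semigroup, $(\mathcal F_t)$ for the usual filtration of $(X_0,W)$, $[s]_m=\Delta_m\lfloor s/\Delta_m\rfloor$ and $[s]=[s]_n$.

By Plancherel's formula, $r(\lambda)=\int e^{-\lambda y^2/2}|\hat K(y)|^2dy/\int|\hat K|^2$. Thus $r$ decreases continuously from $1$ to $0$, $\lambda|r'(\lambda)|\le1$, and $1-r(\lambda)\sim\lambda\|K'\|^2/(2\|K\|^2)$ as $\lambda\to0$. In case (S) it follows that
$$\rho_n\text{ is Lipschitz in }\ln\lambda_n,\qquad 1-\rho_n\asymp\min(1,\lambda_n),\qquad \rho_n\to0\ \text{ if }\lambda_n\to\infty. \tag{3.1}$$
An elementary maximization gives
$$\Gamma_n(x)=\max\big\{\sqrt\rho\,u+\sqrt{1-\rho}\,v:\ u,v\ge0,\ u^2\le2A_n,\ u^2+v^2\le2(A_n+\ln n)\big\}. \tag{3.2}$$
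In particular $\Gamma_n\ge\sqrt{2A_n}$, and changing $\rho$ by $\delta$ changes $\Gamma_n$ by at most $c\sqrt{\delta\ln n}$.

**Lemma 1.** *Let $N,N^\theta,N^j$ be continuous local martingales starting from $0$, and let $v>0$, $z\ge1$.*

*(a) $P\{\sup_{s\le t}|N_s|>\sqrt{2vz},\ \langle N\rangle_t\le v\}\le2e^{-z}$.*

*(b) Let $\theta$ range over a countable subset of $\mathbb R^4$ of diameter $D$. Suppose that $\langle N^\theta-N^{\theta'}\rangle_s\le|\theta-\theta'|^2O_s$, with $O$ continuous, adapted and nondecreasing. Then*
$$P\Big\{\sup_{\theta,\theta'}\sup_{s\le t}|N^\theta_s-N_s^{\theta'}|>cD\sqrt{vz},\ O_t\le v\Big\}\le2e^{-z}.$$

*(c) If the $N^j$ are pairwise orthogonal, then on an enlarged space $N^j=W^j(\langle N^j\rangle)$, with independent Brownian motions $W^j$.*

*(d) For $\rho\in[0,1]$ and $L\ge L_0(\epsilon)$,*
$$P\Big\{\inf_{t\ge0,\,|t-\rho|\le\epsilon}W_t\ge(\sqrt\rho-3\sqrt\epsilon)\sqrt{2L}\Big\}\ge e^{-(1-\epsilon)L}.$$

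*Proof:* Parts (a) and (c) are the exponential inequality and Knight's theorem [17, Chapters IV and V]. For (b), stop when $O$ exceeds $v$. By (a) the increments in $\theta$ are sub-Gaussian for the supremum norm in time, and Dudley's chaining bound applies [13, Chapter 11].

For (d), let $t_0=(\rho-\epsilon)^+$. For large $L$, the event $W_{t_0}\ge(1-\epsilon)\sqrt{2t_0L}$ has probability at least $2e^{-(1-\epsilon)L}$. Independently, with probability at least $1/2$, $W$ stays above $W_{t_0}-\sqrt{2\epsilon L}$ on $[t_0,t_0+2\epsilon]$. ∎

**Lemma 2.** *Under H1, the following hold with constants independent of $\Delta\le\Delta_*$.*

*(a) There is a predictable process $\eta=\eta^\Delta$ with $e^{-c\Delta}\le\eta_s/\sigma(X_s)\le e^{c\Delta}$ such that*
$$X_{i\Delta+\Delta}-X_{i\Delta}-b_\Delta(X_{i\Delta})=\int_{i\Delta}^{i\Delta+\Delta}\eta_s\,dW_s .$$

*(b) The functions $\bar b_\Delta$ and $\bar\sigma_\Delta$ are Lipschitz. On $J$, $1/c\le\bar\sigma_\Delta\le c$ and $|\bar b_\Delta-b|+|\bar\sigma_\Delta-\sigma|\le c\sqrt\Delta$.*

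*Moreover, each $b_\Delta$ is of class $C^2$.*

*Proof:* By the Markov property we may take $i=0$ and a deterministic starting point. For Lipschitz coefficients, the Malliavin derivative is [15, Theorem 2.2.1]
$$D_sX_\Delta=\sigma(X_s)\exp\Big(\int_s^\Delta\sigma^*_u\,dW_u-\frac12\int_s^\Delta(\sigma_u^*)^2du+\int_s^\Delta b_u^*\,du\Big),$$
where $b^*,\sigma^*$ are adapted and bounded by the Lipschitz constants. The Clark–Ocone formula $\eta_s=E(D_sX_\Delta\mid\mathcal F_s)$ gives (a).

Let $X^x$ be the solution starting from $x$. For $t\le\Delta_*$ we have the standard estimates
$$\|(X_t^x-x)-(X^y_t-y)\|_{L^2}\le c\sqrt t\,|x-y|,\qquad \sup_{x\in J}\Big\|\sup_{s\le t}|X_s^x-x|\Big\|_{L^p}\le c_p\sqrt t. \tag{3.3}$$
Together with $\bar b_\Delta=\Delta^{-1}\int_0^\Delta P_tb\,dt$ and $\bar\sigma_\Delta^2(x)=\Delta^{-1}E_x\int_0^\Delta\eta_s^2ds$, they give the Lipschitz and upper bounds in (b). The lower bound holds because $P_t\sigma^2(x)$ is positive and continuous on $[0,\Delta_*]\times J$.

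Finally, $P_tb_\Delta-b_\Delta=\int_0^tP_s(P_\Delta b-b)\,ds$, so $b_\Delta(X^x_t)-\int_0^t(P_\Delta b-b)(X^x_s)\,ds$ is a martingale. By optional stopping, $b_\Delta$ coincides on any interval with the $C^2$ solution of $\frac12\sigma^2v''+bv'=P_\Delta b-b$ that has the same boundary values. ∎

We put
$$f_n(x)=\frac1{nh}\sum_{i<n}K_x(X_{i\Delta}),\qquad w_n(x)=\|K\|\sqrt{Thf(x)},$$
$$M_n^x(t)=\frac1{w_n(x)\bar\sigma_\Delta(x)}\int_0^tK_x(X_{[s]})\,\eta_s\,dW_s .$$
Whenever $f_n(x)>0$, Lemma 2 gives
$$Z_n(x)=\frac{f(x)}{f_n(x)}M_n^x(T),\qquad |\tilde b_n(x)-b(x)|\le c(h+\sqrt\Delta). \tag{3.4}$$

The semigroup is self-adjoint on $L^2(\mu)$, with Dirichlet form $\mathcal E(v)=\frac12\int\sigma^2v'^2d\mu$. It has a continuous symmetric density $q_t(y,y')$ with respect to $\mu$ [11, §4.11].

**Lemma 3.** *Under H1, let $y,y'\in J$ and $\psi_y(t)=P_tg(y)$. Then $q_t(y,y')\le c(1+t^{-1/2})$ for $t>0$, and $|q_t(y,y')-\psi_y(t)|\le ct^{-1/2}$ for $t\ge1$. The total variation of $\psi_y$ on $[1,\infty)$ is at most $c$.*

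*Proof:* Norms are those of $L^2(\mu)$. For $v=P_t\phi$, the spectral theorem gives $\mathcal E(v)\le\|\phi\|^2/t$. Since $f$ and $\sigma$ are bounded below on $J$,
$$\sup_Jv^2\le c\big(\|v\|^2+\|v\|\,\mathcal E(v)^{1/2}\big)\le c(1+t^{-1/2})\|\phi\|^2 .$$
By duality $\|q_t(y,\cdot)\|^2\le c(1+t^{-1/2})$. The Chapman–Kolmogorov equation and the Cauchy–Schwarz inequality give the first bound.

For $t\ge1$, the function $q_t(y,\cdot)=P_{t-1/2}\,q_{1/2}(y,\cdot)$ has energy at most $c/t$. Its oscillation on $J$ is therefore at most $ct^{-1/2}$, and $\psi_y(t)$ is its $\mu$-average on $J$.

Lastly, the spectral theorem writes $\psi_y(t)$ as the integral of $e^{-\lambda(t-1/2)}$, $\lambda\ge0$, against a signed measure of total variation at most $\|q_{1/2}(y,\cdot)\|\,\|g\|\le c$. ∎

**Lemma 4.** *Assume H1. Let $I\subset J$ have Lebesgue measure at most $4h$, let $0<d\le2\Delta_*$, and let $\chi(s)\in[(s-d)^+,s]$ be deterministic and measurable. Let $Y$ be progressively measurable, with*
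$$|Y_s|\le c1_I(X_{\chi(s)}),\qquad E(Y_s\mid\mathcal F_{\chi(s)})=G_s(X_{\chi(s)}),\qquad |G_s|\le c1_I .$$
*Suppose that $\ell\ge\max(1,d/h)$, $|\gamma|\le ch$, and*
$$\Big|\int_t^{t'}(\mu(G_s)-\gamma)\,ds\Big|\le\delta h\ell\qquad\text{for }0\le t\le t'\le t+\ell .$$
*Then, for $1\le z\le T/\ell$, with probability at least $1-c(T/\ell)e^{-z}$,*
$$\sup_{t\le2T}\Big|\int_0^tY_s\,ds-\gamma\Lambda_t\Big|\le cTh\Big(\delta+\frac1{\sqrt\ell}+\frac d{h\ell}+\sqrt{\frac{z\ell}T}\Big).$$

*Proof:* Put $R_s=Y_s-\gamma g(X_s)$. Fix $t$, let $S=\inf\{s\ge t:X_s\in J\}$, and let $y=X_S$. We have $R_s=0$ for $t+d\le s<S$. The intervals $[t,t+d]$ and $[S,S+2d]$ contribute at most $cd$ to $\int|R_s|ds$.

For $s=S+u$ with $u>2d$, put $u'=\chi(s)-S\in[u-d,u]$. The strong Markov property and Lemma 3 give
$$E(Y_s\mid\mathcal F_S)=P_{u'}G_s(y),\qquad E(|R_s|\mid\mathcal F_S)\le ch(1+u^{-1/2}).$$
Hence $E(\int_t^{t+\ell}|R_s|ds\mid\mathcal F_t)\le ch\ell$ for every $t$. Writing a $p$-th power as an integral over ordered times and conditioning successively (Khasminskii's argument), we get
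$$E\Big[\Big(\int_t^{t+\ell}|R_s|\,ds\Big)^p\,\Big|\,\mathcal F_t\Big]\le p!\,(ch\ell)^p. \tag{3.5}$$

For $u\ge1+2d$, Lemma 3 also gives
$$E(R_s\mid\mathcal F_S)=(\mu(G_s)-\gamma)\,\psi_y(u)+O\big(hu^{-1/2}+h|\psi_y(u)-\psi_y(u')|\big).$$
We integrate the first term by parts. The variation bound on $\psi_y$ controls it and also gives $\int|\psi_y(u)-\psi_y(u')|\,du\le cd$. Therefore
$$\Big|E\Big(\int_t^{t+\ell}R_s\,ds\,\Big|\,\mathcal F_t\Big)\Big|\le c\big(d+h\sqrt\ell+\delta h\ell\big). \tag{3.6}$$

Cut $[0,2T]$ into blocks of length $\ell$. By (3.6), the conditional means of the block integrals account for the first three terms of the bound. By (3.5) and Bernstein's inequality for martingale differences, each partial sum of centred block integrals is at most $ch\ell(\sqrt{zT/\ell}+z)$ in absolute value, outside a set of probability $2e^{-z}$. By (3.5) again, the integral of $|R|$ over a given block is at most $ch\ell z$, outside a set of probability $2e^{-z}$. A union bound and $z\le T/\ell$ finish the proof. ∎

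**Lemma 5.** *Under H1 to H3, there is a deterministic sequence $\delta_n\to0$ with the following properties. Let $|\phi|\le c1_I$, with $I$ as in Lemma 4, and let $x\in C$. Then w.h.p.*
$$\sup_{t\le2T}\Big|\int_0^t\phi(X_{[s]})\,ds-\mu(\phi)\Lambda_t\Big|\le c\delta_nTh, \tag{3.7}$$
*the same holds with $X_s$ in place of $X_{[s]}$, and*
$$\sup_{t\le2T}\big|\langle M_n^x\rangle_t-\Lambda_t/T\big|\le c(\delta_n+h). \tag{3.8}$$
*Under H4, $\delta_n\le n^{-\kappa}$. For fixed $\Delta$, $h\delta_n=o(h^2+\sqrt{\ln n/nh})$. Finally, $\sup_C|f_n-f|\to0$ a.s.*

*Proof:* Put
$$n_*=\min(T,nh),\qquad e_n=(\ln n/n_*)^{3/10},\qquad \ell=\frac T{n_*e_n},\qquad z=n_*e_n^3,\qquad \delta_n=e_n+\ell^{-1/2}.$$
Then $e_n\to0$, $z/\ln n\to\infty$, $\ell\ge1/e_n$, $\Delta/(h\ell)\le e_n$ and $z\ell/T=e_n^2$. Lemma 4 with $G_s=\phi$ and $\gamma=\mu(\phi)$ gives both forms of (3.7).

For (3.8), take $d=2\Delta$ and $Y_s=0$ for $s<\Delta$. For $(i+1)\Delta\le s<(i+2)\Delta$, take
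$$\chi(s)=i\Delta,\qquad Y_s=K_x^2(X_{i\Delta})\,\frac1\Delta\int_{i\Delta}^{i\Delta+\Delta}\eta_u^2\,du .$$
Then $G_s=K_x^2\bar\sigma_\Delta^2$ for $s\ge\Delta$. Lemma 4 applies with $\delta=c/\ell$ and
$$\gamma=\mu(K_x^2\bar\sigma_\Delta^2)=h\|K\|^2f(x)\bar\sigma_\Delta^2(x)(1+O(h)).$$
Since $\int_0^tY_s\,ds$ differs from $\int_0^tK_x^2(X_{[s]})\eta_s^2\,ds$ by $O(\Delta)$, (3.8) follows.

Under H4 we have $n_*\ge n^a$, so $\delta_n\le n^{-\kappa}$. For fixed $\Delta$ we have $\delta_n\le c(e_n+\sqrt{he_n})$ and $e_n^2=o(\sqrt{\ln n/nh})$, and Young's inequality gives the stated bound on $h\delta_n$.

For the last claim, apply (3.7) to $\phi=K_x$ on a net of mesh $n^{-3}$. This suffices because $f_n$ has Lipschitz constant at most $c/h^2\le cn^2$. ∎

We now describe the effect of a sliding grid. Assume H4 with (S), and let
$$\mathcal G_n=\{n+i\lceil n^\epsilon\rceil:\ 0\le i<n^{1-2\epsilon}\}.$$
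For $m\in\mathcal G_n$, the ratios $h_m/h_n$, $\Delta_m/\Delta_n$ and $T_m/T_n$ are $1+O(n^{-\epsilon})$. Keeping $h=h_n$ and $\Delta=\Delta_n$, define
$$H_s^{x,m}=K_x(X_{[s]_m}),\qquad \bar H_s^x=\int_0^1K_x(X_{(s-u\Delta)^+})\,du,$$
$$U_n^x(t)=\frac1{w_n(x)}\int_0^t\bar H_s^x\,dW_s,\qquad V_n^{x,m}(t)=\frac1{w_n(x)}\int_0^t(H_s^{x,m}-\bar H^x_s)\,dW_s .$$
To these martingales we attach the numbers $\Sigma(U_n^x)=\rho_n(x)$ and $\Sigma(V_n^{x,m})=1-\rho_n(x)$.

**Lemma 6.** *Assume H1, H2 and H4 with (S). Let $m,m'\in\mathcal G_n$, and let $x,x'\in C$ be equal or at least $n^\epsilon h$ apart. Then w.h.p.:*

*(a) $|M_m^x(T_m)-U_n^x(T_n)-V_n^{x,m}(T_n)|\le n^{-\kappa}$.*

*(b) For distinct martingales $N,N'$ among $U_n^x,U_n^{x'},V_n^{x,m},V_n^{x',m'}$, and all $t\le2T$,*
$$|\langle N\rangle_t-\Sigma(N)\Lambda_t/T|\le n^{-\kappa},\qquad |\langle N,N'\rangle_t|\le n^{-\kappa}.$$

*Proof:* (a) By (3.3), w.h.p. $X$ moves by at most $\Delta^{1/3}$ on each of the $m$ cells of the $m$-th grid at whose left end it lies in $J$. Let $I=[x-h,x+h]$. By Lemma 2, $\eta^{\Delta_m}_s/\bar\sigma_{\Delta_m}(x)=1+O(h+\Delta^{1/3})$ whenever $X_{[s]_m}\in I$.

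So on $[0,T_n]$ the integrands of $M_m^x$ and $U_n^x+V_n^{x,m}$ differ by at most $n^{-\kappa}(Th)^{-1/2}1_I(X_{[s]_m})$. By (3.7), their difference has bracket at most $n^{-\kappa}$. By (3.8), so has the increment of $M_m^x$ over $[T_n,T_m]$. Lemma 1(a), with $z$ a small power of $n$, gives (a).

(b) Let each of $\chi_1,\chi_2$ be either a *grid map* $s\mapsto[s]_m$ with $m\in\mathcal G_n$, or a *shift* $s\mapsto(s-u\Delta)^+$ with $u\in[0,1]$. We apply Lemma 4 to
$$Y_s=K_x(X_{\chi_1(s)})K_{x'}(X_{\chi_2(s)}),$$
with $\chi=\min(\chi_1,\chi_2)$, $d=\Delta$, $\ell=Tn^{-\epsilon/2}$ and $z=n^{\epsilon/4}$. The last three error terms in that lemma are polynomially small. It remains to find $\gamma$ for which $\delta$ is polynomially small. By symmetry of the semigroup,
$$\mu(G_s)=\mu(K_x\,P_{t(s)}K_{x'}),\qquad t(s)=|\chi_1(s)-\chi_2(s)|\le\Delta .$$

*Gaussian approximation.* Let $|y-x|\le h$ and $t\le\Delta$. By (3.3), $E|X_t^y-y-\sigma(x)W_t|\le c(t+h\sqrt t)$. Hence $P_tK_{x'}(y)$ and $EK_{x'}(y+\sigma(x)W_t)$ differ by at most $c(t/h+\sqrt t)$. Both are also at most $ch/\sqrt t$, the former by Lemma 3. Using the first bound for $t\le h^{4/3}$ and the second otherwise, we see that they differ by at most $ch^{1/3}$.

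A centred Gaussian density is at most $1/|y|$ at the point $y$. For $x\ne x'$ this yields $\mu(G_s)\le ch(n^{-\epsilon}+h^{1/3})$, and we take $\gamma=0$. For $x=x'$ and $\lambda=\lambda_n(x)$ we obtain
$$\mu(G_s)=hf(x)\|K\|^2\,r\big(\lambda\,t(s)/\Delta\big)+O(h^{4/3}).$$

*Time averages.* We claim that the integral of $r(\lambda t(s)/\Delta)-\bar r$ over any time interval of length at most $\ell$ is $O(\ell n^{-\epsilon/2}+\Delta)$, where $\bar r$ is as follows.

| Pair $\chi_1,\chi_2$ | $\bar r$ |
|---|---|
| the same grid twice | $1$ |
| shifts $u$ and $v$ | $r(\lambda\lvert u-v\rvert)$ |
| shift $u$ and a grid | $\int_0^1r(\lambda\lvert u-v\rvert)\,dv$ |
| two different grids | $\rho_n(x)$ |

The first two cases are immediate. For the others, $r(\lambda\,\cdot)$ is a probability mixture of indicators $1_{[0,\theta]}$. It is thus enough to prove the claim for these indicators, uniformly in $\theta\in[0,1]$.

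Write $\{\cdot\}$ for the fractional part. We may replace $(s-[s]_m)/\Delta$ by $\{s/\Delta_m\}$. Indeed, by sandwiching, this amounts to changing $\theta$ by $O(n^{-\epsilon})$, and the proposed means are Lipschitz in $\theta$. The third case now follows from periodicity.

In the fourth case, let $m<m'$ and $\omega=1/\Delta_{m'}-1/\Delta_m$. By (S), $\omega\asymp(m'-m)/T$, so
$$1/\omega\le c\ell n^{-\epsilon/2},\qquad \omega\Delta_m\le cn^{-\epsilon}.$$
Put $v=\{s/\Delta_m\}$ and $\varphi=\{\omega s\}$. The distance $|v-\{s/\Delta_{m'}\}|$ equals $\varphi$ if $v<1-\varphi$, and $1-\varphi$ otherwise. On a cell of the $m$-th grid, $v$ sweeps $[0,1)$ while $\varphi$ advances by $\omega\Delta_m$.

Discard the cells in which $\varphi$ meets $0$, $\theta$ or $1-\theta$; there are boundedly many in each period $1/\omega$. On every other cell, the indicator that the distance is at most $\theta$ has the same average, up to $O(n^{-\epsilon})$, as
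$$(1-\varphi)1_{\{\varphi\le\theta\}}+\varphi1_{\{1-\varphi\le\theta\}} .$$
This function of $s$ has period $1/\omega$ and mean $2\theta-\theta^2$, which is the area of $\{|u-v|\le\theta\}$ in the unit square. The claim follows, and Lemma 4 applies with $\gamma=hf(x)\|K\|^2\bar r$.

*Conclusion.* We integrate over the shift parameters. By Fubini's theorem and Markov's inequality, w.h.p. the parameters for which the bound of Lemma 4 fails have measure at most $n^{-2}$. They contribute at most $cTn^{-2}\le cTh/n$.

Thus, after division by $w_n^2(x)$ and up to $n^{-\kappa}$, the integral over $[0,t]$ of $(H^{x,m})^2$ is $\Lambda_t/T$. Those of $(\bar H^x)^2$, $\bar H^xH^{x,m}$ and $H^{x,m}H^{x,m'}$ ($m\ne m'$) are all $\rho_n(x)\Lambda_t/T$. Products involving $x\ne x'$ give $0$. Bilinearity proves (b). ∎

Let $x_1,\dots,x_Q$ be a maximal set of points of $C$ with spacing $n^\epsilon h$. Thus $Q\asymp n^{-\epsilon}/h$ for an interval, and $Q=1$ for a point.

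**Lemma 7.** *Assume H1, H2 and H4 with (S). Almost surely, for all large $n$ of the form $2^k$:*

*(a) if $C$ is an interval, there are $j\le Q$ and $m\in\mathcal G_n$ such that*
$$U_n^{x_j}(T)+V_n^{x_j,m}(T)\ge(1-c\sqrt\epsilon)\,\Gamma_n(x_j);$$

*(b) if $C=\{x\}$, there is $m\in\mathcal G_n$ such that*
$$V_n^{x,m}(T)\ge(1-c\sqrt\epsilon)\sqrt{2(1-\rho_n(x))\ln n}-1 .$$

*Proof:* We complete the brackets with independent Gaussian noise, a classical device from the martingale central limit theorem. Let $S=T\wedge\inf\{t:\Lambda_t\ge(1+\epsilon)T\}$, and let $\delta=5n^{-\kappa}$ with $\kappa$ from Lemma 6(b).

For each martingale $N$ among the $U_n^{x_j}$ and $V_n^{x_j,m}$, take new independent standard normal variables $\zeta_N,\zeta_N'$ and put
$$\tilde N=\frac1{s_N}\left(\frac{N(S)+\sqrt{(1+\epsilon-\Lambda_S/T)\Sigma(N)}\;\zeta_N}{\sqrt{1+\epsilon}}+\frac{\zeta'_N}{\ln n}\right),\qquad s_N^2=\Sigma(N)+\frac\delta{1+\epsilon}+\frac1{\ln^2n}.$$

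*Coupling.* We show that any collection of at most four of the $\tilde N$ is, w.h.p., within $n^{-\kappa}$ of independent standard normal variables. Let $\mathbf N$ be the corresponding vector of martingales, and $\Sigma$ the diagonal matrix of the $\Sigma(N)$. Let $S'$ be the minimum of $S$ and the first time at which the operator norm of $\langle\mathbf N\rangle_t-\Sigma\Lambda_t/T$ reaches $\delta$. By Lemma 6(b), $S'=S$ w.h.p.

The matrix $R=\delta\,\mathrm{Id}+\Sigma\Lambda_{S'}/T-\langle\mathbf N\rangle_{S'}$ lies between $0$ and $2\delta\,\mathrm{Id}$. With a further independent standard normal vector $\zeta''$, the vector
$$\mathbf N(S')+(1+\epsilon-\Lambda_{S'}/T)^{1/2}\Sigma^{1/2}\zeta+R^{1/2}\zeta''$$
is exactly centred Gaussian, with diagonal covariance $(1+\epsilon)\Sigma+\delta\,\mathrm{Id}$. To see this, integrate out $\zeta,\zeta''$ in its characteristic function and use
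$$E\exp\big(i\theta\cdot\mathbf N(S')+\tfrac12\,\theta\cdot\langle\mathbf N\rangle_{S'}\theta\big)=1,$$
which holds because the stopped bracket is bounded. Since $|R^{1/2}\zeta''|\le\delta^{1/3}$ w.h.p. and $s_N\ge1/\ln n$, the coupling follows.

*Second moment.* Let $\epsilon'=4\epsilon/a$, and let $\bar\Phi$ be the standard normal tail function. In case (a), let $(u_j,v_j)$ be $\sqrt{1-\epsilon'}$ times a maximizer in (3.2) at $x_j$. In case (b), let $u_1=-\infty$ and $v_1=\sqrt{2(1-\epsilon')\ln n}$. Put
$$E_{jm}=\{\tilde U_n^{x_j}\ge u_j,\ \tilde V_n^{x_j,m}\ge v_j\},\qquad \pi_j=\bar\Phi(u_j)\bar\Phi(v_j).$$
For $u\ge0$ we have $\bar\Phi(u)\ge e^{-u^2/2}/(c(1+u))$. Together with $h\le n^{-a}$, this gives in both cases, for large $n$,
$$\frac1Q\Big(\frac1{\bar\Phi(u_j)}-1\Big)\le n^{-\epsilon},\qquad \frac1{Q|\mathcal G_n|\pi_j}\le n^{-\epsilon}. \tag{3.9}$$

Moving a threshold of size $O(\sqrt{\ln n})$ by a polynomially small amount multiplies its tail probability by $1+O(n^{-\kappa})$. Also, $\pi_j$ is bounded below by a negative power of $n$. So the coupling gives the following, each up to a factor $1+O(n^{-\kappa})$:

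- $P(E_{jm})=\pi_j$;
- $P(E_{jm}\cap E_{j'm'})=\pi_j\pi_{j'}$ for $j\ne j'$;
- $P(E_{jm}\cap E_{jm'})=\pi_j^2/\bar\Phi(u_j)$ for $m\ne m'$.

With (3.9), these imply
$$E\Big(\frac1{Q|\mathcal G_n|}\sum_{j,m}\frac{1_{E_{jm}}}{\pi_j}-1\Big)^2\le n^{-\kappa}.$$
This bound is summable along $n=2^k$. Hence, almost surely, some $E_{jm}$ occurs for every large such $n$.

*Removing the noise.* Almost surely, for large $n$, we have $S=T$ and $1+\epsilon-\Lambda_T/T\le2\epsilon$, and the $O(n^2)$ variables $|\zeta_N|,|\zeta'_N|$ are all at most $3\sqrt{\ln n}$. Then $\tilde N\ge u\ge0$ implies
$$N(T)\ge\sqrt{\Sigma(N)}\,\big(u-c\sqrt{\epsilon\ln n}\big)-o(1).$$
This gives (b). It also gives (a), because $\Gamma_n\ge\sqrt{2a\ln n}$ for an interval. ∎

## 4. Proofs of theorems

By (3.4) and Lemma 5, we may replace $Z_n(x)$ by $M_n^x(T_n)$ in Theorems 1 and 2. This variable is continuous in $x$, so suprema can be taken over countable sets.

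### 4.1 Proof of theorem 1

Let $C_n\subset C$ be an $\epsilon h$-net with at most $c/(\epsilon h)$ points. For $x_0\in C_n$, put $I=[x_0-2h,x_0+2h]$. On $|x-x_0|\le\epsilon h$, the integrand of $M_n^x$ is Lipschitz in $x/h$, with constant $c(Th)^{-1/2}1_I(X_{[s]})$.

Let $\Omega_n$ be the event that, for every $x_0\in C_n$,
$$\int_0^T1_I(X_{[s]})\,ds\le cTh,\qquad \langle M_n^{x_0}\rangle_T\le1+\epsilon .$$
By Lemma 5, almost surely $\Omega_n$ holds for all large $n$. By Lemma 1(a,b), on $\Omega_n$ and outside a set of probability $ce^{-z}/(\epsilon h)$,
$$\max_{x_0\in C_n}|M_n^{x_0}(T)|\le\sqrt{2(1+\epsilon)z},\qquad \max_{x_0\in C_n}\ \sup_{|x-x_0|\le\epsilon h}|M_n^x(T)-M_n^{x_0}(T)|\le c\epsilon\sqrt z. \tag{4.1}$$
Since $h\ge1/n$, the choice $z=3\ln n$ proves the almost sure bound. The choice $z=(1+\epsilon)\ln(1/h)$ proves the upper half of the limit in probability.

For the lower half, take points $y_j\in C$ with spacing $3h$, in number of order $1/h$. The martingales $M_n^{y_j}$ are orthogonal. By (3.8), almost surely for large $n$, their brackets at $T$ all lie in $[1-\epsilon,1+\epsilon]$. On that event, Lemma 1(c,d) gives, for either choice of sign,
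$$\max_j\ \pm M_n^{y_j}(T)\ge(1-3\sqrt\epsilon)\sqrt{2\ln(1/h)}, \tag{4.2}$$
outside a set of probability at most $\exp(-h^{-\epsilon}/c)$. Letting $\epsilon\to0$ completes the proof. ∎

### 4.2 Proof of theorem 2

Under H4 the exceptional probabilities in (4.2) are summable, so (4.2) holds almost surely for large $n$. Theorem 1 supplies a subsequence along which the normalized supremum tends to $1$ almost surely. This proves the assertion on the lower limit.

We turn to the upper limit. Put $C_n=C$ if $C$ is a point. In case (F), put $U_n^x=M_n^x$ and $V_n^{x,n}=0$.

**Step 1: upper bound for $U$.** Consider the block of integers $2^{k\epsilon}\le n<2^{(k+1)\epsilon}$. Let $n_k$ be its first element, and let $h',\Delta',T'$ be the values at $n_k$. In the block, $h_n/h'$, $\Delta_n/\Delta'$ and $T_n/T'$ are $1+O(\epsilon)$, and $T_n\le2^\epsilon T'$. In case (F), $\Delta_n$ and therefore $\eta$ do not change within the block.

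Fix $x_0\in C_{n_k}$ and put $I=[x_0-2h',x_0+2h']$. For $n$ in the block and $x\in C_n$ with $|x-x_0|\le\epsilon h'$, index $U_n^x$ by
$$\theta=(x/h',\ h_n/h',\ \Delta_n/\Delta',\ T_n/T').$$
These indices form a set of diameter at most $c\epsilon$, and
$$\langle U^\theta-U^{\theta'}\rangle_t\le\frac{c|\theta-\theta'|^2}{T'h'}\Big(\Delta'+\int_0^t\big(1_I(X_s)+1_I(X_{[s]_{n_k}})\big)\,ds\Big).$$
In case (F) this follows from the Lipschitz properties of $K$, $f$ and $\bar\sigma_\Delta$. In case (S), write $\bar H_s^x=\Delta^{-1}\int_0^\Delta K_x(X_{(s-u)^+})\,du$ and use in addition Minkowski's inequality in $L^2(ds)$.

By Lemmas 5 and 6, almost surely for large $k$ and all $x_0$, the last parenthesis is at most $cT'h'$ at $t=2T'$, and
$$\langle U_{n_k}^{x_0}\rangle_{2^\epsilon T'}\le\rho_{n_k}(x_0)+c\epsilon .$$
Apply Lemma 1(a,b) with $z=(1+\epsilon)A_{n_k}$. The exceptional probability, summed over $x_0$, is at most $c(h')^\epsilon/\epsilon$ for an interval and $c(\ln n_k)^{-1-\epsilon}$ for a point. Both are summable in $k$.

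By (3.1), $|\rho_n(x)-\rho_{n_k}(x_0)|\le c\epsilon$. Hence almost surely, for large $n$ and all $x\in C_n$,
$$|U_n^x(T_n)|\le\big(\sqrt{\rho_n(x)}+c\sqrt\epsilon\big)\sqrt{2A_n}. \tag{4.3}$$

**Step 2: upper bound for $U+V$.** In case (S), write $A=A_n$, $B=\ln n$, $\rho=\rho_n(x)$, $U=U_n^x(T)$, $V=V_n^{x,n}(T)$, and
$$\alpha=\min\Big(1,\sqrt{\frac{(1-\rho)A}{\rho B}}\Big).$$
By Lemma 6(b), the bracket of $\alpha U+V$ is $(\alpha^2\rho+1-\rho)\Lambda_T/T+O(n^{-\kappa})$. Apply Lemma 1(a) with $z=(1+\epsilon)(A+B)$. The exceptional probabilities are summable over $x\in C_n$ and $n$. So almost surely, for large $n$ and all $x\in C_n$,
$$|\alpha U+V|\le(1+\epsilon)\sqrt{2(A+B)(\alpha^2\rho+1-\rho)}+o(1).$$
Our choice of $\alpha$ gives the identity
$$(1-\alpha)\sqrt{2\rho A}+\sqrt{2(A+B)(\alpha^2\rho+1-\rho)}=\Gamma_n(x).$$
This is clear if $\alpha=1$. Otherwise it follows from $\alpha^2\rho+1-\rho=(1-\rho)(A+B)/B$.

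Write $U+V=(1-\alpha)U+(\alpha U+V)$. By (4.3) and Lemma 6(a),
$$|M_n^x(T)|\le(1+c\sqrt\epsilon)\,\Gamma_n(x),\qquad x\in C_n .$$
In case (F) this inequality is (4.3) itself.

For an interval, the inequality extends to all of $C$ by (4.1) with $z=3\ln n$. Indeed $\Gamma_n\ge\sqrt{2a\ln n}$, and by (3.1) and (3.2), $\Gamma_n$ varies by $o(1)$ over distances at most $h$. Thus the upper limit is at most $1$.

**Step 3: lower bound for $U$ at a point.** Let $C=\{x\}$. Now take $n_k=2^{pk}$, with the integer $p$ so large that $t_k=T_{n_k}$ satisfies $t_{k-1}\le\epsilon t_k/2$.

By Lemmas 5 and 6, almost surely for large $k$, the bracket of $U^x_{n_k}$ at $t_{k-1}$ is at most $\epsilon$. Lemma 1(a) then gives $|U_{n_k}^x(t_{k-1})|\le2\sqrt{\epsilon\ln k}$ eventually.

The increments of $U_{n_k}^x$ over the disjoint intervals $(t_{k-1},t_k]$ are orthogonal martingales. Their total brackets are eventually within $\epsilon$ of $\rho_{n_k}(x)$. Apply Lemma 1(c,d) with $L=\ln k\sim A_{n_k}$, and then the second Borel–Cantelli lemma. Almost surely, for infinitely many $n=n_k$,
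$$U_n^x(T_n)\ge\big(\sqrt{\rho_n(x)}-c\sqrt\epsilon\big)\sqrt{2A_n}. \tag{4.4}$$

**Step 4: conclusion.** In case (F), the lower bound is (4.2) for an interval and (4.4) for a point.

In case (S) with an interval, we use Lemma 7(a). In case (S) with a point, we add (4.4) to Lemma 7(b), which holds at every large power of $2$, and note that
$$\Gamma_n\le\sqrt{2\rho A}+\sqrt{2(1-\rho)(A+B)},\qquad A=o(B).$$
In both situations, Lemma 6(a) provides, almost surely for infinitely many $n$, a point $x\in C$ and an index $m\in\mathcal G_n$ such that
$$M_m^x(T_m)\ge(1-c\sqrt\epsilon)\,\Gamma_n(x).$$
By (3.1) and (3.2), $\Gamma_m(x)/\Gamma_n(x)\to1$ uniformly in $x\in C$ and $m\in\mathcal G_n$. Letting $\epsilon\to0$ completes the proof. ∎

### 4.3 Proof of theorem 3

Lemma 2 gives $b_\Delta\in C^2$. We have
$$b_{\Delta,n}-b_\Delta=\frac{\|K\|\sigma_\Delta}{\sqrt{nhf}}\,Z_n+(\Delta\tilde b_n-b_\Delta).$$
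Apply (3.7) to $\phi=K_x\,(b_\Delta-b_\Delta(x))/h$ on a net of mesh $n^{-4}$, and extend to $C$ by the Lipschitz property, as was done for $f_n$. Almost surely, uniformly on $C$,
$$\Delta\tilde b_n(x)-b_\Delta(x)=\frac{\Lambda_T}{Tf_n(x)}\int K(u)\big(b_\Delta(x+hu)-b_\Delta(x)\big)f(x+hu)\,du+O(h\delta_n).$$
The integral is $O(h^2)$, because $K$ is even, $b_\Delta\in C^2$ and $f$ is locally Lipschitz. Theorem 1 and Lemma 5 give the first assertion.

If $f\in C^1$, the integral equals $h^2f(x)\beta(x)+o(h^2)$ uniformly. For the stated bandwidth, H4 holds and $\ln(1/h)\sim(\ln n)/5$. Hence, almost surely and uniformly on $C$,
$$\Big(\frac n{\ln n}\Big)^{2/5}(b_{\Delta,n}-b_\Delta)=h_*^2\beta+\|K\|\sigma_\Delta\sqrt{\frac2{5h_*f}}\ \frac{Z_n}{\sqrt{2\ln(1/h)}}+o(1).$$
Theorem 2 gives the upper bound. For the lower bound, let $x_0$ attain the maximum in the statement. Apply the almost sure form of (4.2), with the sign of $\beta(x_0)$, on a sequence of subintervals of $C$ shrinking to $x_0$. ∎

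### 4.4 Proofs of the corollaries

For Corollary 1, case (F) is Theorem 2 with $\rho_n=1$. In case (S) we have $\lambda_n\asymp n^{2\nu-\tau}$. By (3.1), $(1-\rho_n)\ln n\to0$ if $\nu<\tau/2$, and $\rho_n\to0$ if $\nu>\tau/2$, uniformly on $C$. If $\nu=\tau/2$, then $\lambda_n(x)$ does not depend on $n$. Substitution in Theorem 2 gives the three statements.

For Corollary 2, by (3.4) and Lemma 2, consistency is equivalent to the convergence of $Z_n/\sqrt{Th}$ to $0$ in the corresponding sense.

(i) Sufficiency follows from Theorem 1. Conversely, by the same theorem, uniform convergence in probability forces $\ln(1/h)=o(Th)$. Then $Th\to\infty$, and
$$a\ln n\le\ln T=\ln(Th)+\ln(1/h)=o(Th).$$

(ii) In case (F), $\Gamma_n^2=2\ln\ln n$, and Theorem 2 gives the result. In case (S), (3.2) gives $\Gamma_n^2\asymp\ln\ln n+(1-\rho_n)\ln n$. Moreover $\lambda_n\asymp n^{2-3\tau}/(Th)^2$. By (3.1),
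$$\frac{\Gamma_n^2}{Th}\asymp F_n(Th),\qquad F_n(y)=\frac{\ln\ln n}y+\frac{\ln n}y\min\Big(1,\frac{n^{2-3\tau}}{y^2}\Big).$$
In each of the three ranges of $\tau$, $F_n(L_n)\to1$. Also, $F_n$ is decreasing, and $k^{-3}F_n(y)\le F_n(ky)\le k^{-1}F_n(y)$ for $k\ge1$. So $F_n(Th)\to0$ if $Th/L_n\to\infty$, while $F_n(Th)$ stays away from $0$ if $Th/L_n$ is bounded. Theorem 2 concludes the proof. ∎
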